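# Sampling Edge Covers by a One-Step Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cover of a graph is a set of edges that touches all the vertices. Bezáková and Rummler proved that the Glauber dynamics on edge covers mixes in $O(n^6(n+\log\delta^{-1}))$ steps on $n$-vertex graphs with degrees at most three. We give a half-page proof, from first principles, of the stronger bound $\lceil 4m^2\ln(m/\delta)\rceil$ for every graph with $m$ edges and no isolated vertices. It simplifies the known coupling argument by dispensing with both path coupling and the hitting-time estimate for a random walk. A separate refinement improves the bound to $\lceil 36m\ln(m/\delta)\rceil$ for the same graphs.

## 1 Introduction

A set of edges of a graph is an edge cover if each vertex is an endpoint of one of them. The most natural way to sample an edge cover uniformly is the Glauber dynamics, which adds or removes one random edge at a time and refuses to uncover a vertex. Bezáková and Rummler [1] showed that this chain has mixing time $O(n^6(n+\log\delta^{-1}))$ when all degrees are at most three. Their proof routes a canonical flow along a decomposition of two covers into cycles and paths. Our aim is to obtain their theorem with as little machinery as possible.

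Several later works go beyond degree three. Lin, Liu, and Lu [11] approximately counted the edge covers of any graph by correlation decay. Huang, Lu, and Zhang [10] did so by canonical paths, building on McQuillan's windable functions [13]. For bounded degrees, Chen, Liu, and Vigoda [8] and Chen and Gu [7] proved $O(n\log n)$ mixing of the Glauber dynamics through the theory of spectral independence.

The simplest earlier approach that we know, and the closest to ours, is coupling. Bubley and Dyer [5] used it for CNF formulas in which each variable occurs at most twice, and edge covers correspond to such formulas without negations. Dyer and Greenhill [9] used it for a related chain on independent sets in hypergraphs, which generalize the complements of edge covers. Bordewich, Dyer, and Karpinski [4, Section 1.1] note explicitly that path coupling [6] applies to the Glauber dynamics on edge covers.

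The difficulty is that edge covers are a boundary case for path coupling: the expected Hamming distance does not grow, but it need not shrink. The standard argument therefore has several stages (see [2,9,12]). One analyzes covers that differ in one edge, extends the result to all pairs along shortest paths, and bounds from below the probability that the distance changes. One then estimates the coalescence time by optional stopping, and turns this estimate into a tail bound by Markov's inequality and repeated trials. The outcome is $O(m^3\log\delta^{-1})$ for a graph with $m$ edges.

We keep the same coupling, and we claim no novelty for the fact that the expected distance does not grow. We shorten the argument in two places. First, we describe the chain by the edges that it cannot remove, so that a single inequality at each vertex handles all pairs of covers at once. Second, adding an edge is always legal, so the distance falls with probability at least proportional to its current value. As a result, the quadratic function that Luby, Randall, and Sinclair [12] use to estimate hitting times contracts in every step. No paths between covers, stopping times, or repeated trials are needed. We obtain:

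**Theorem 1.** *Let $G$ be a graph with $n$ vertices, $m\ge1$ edges, and no isolated vertices. The Glauber dynamics on the edge covers of $G$ has uniform stationary distribution, and for $0<\delta<1$ its mixing time satisfies*
$$\tau(\delta)\le\lceil 4m^2\ln(m/\delta)\rceil .$$
*In particular, if all degrees are at most $3$, then $\tau(\delta)=O(n^2(\log n+\log\delta^{-1}))$.*

This contains the theorem of [1], for the same Markov chain. With somewhat more counting, the same coupling gives a nearly linear bound.

**Theorem 2.** *For every graph with $m\ge 1$ edges and no isolated vertices, and for $0<\delta<1$, the same chain satisfies $\tau(\delta)\le\lceil 36m\ln(m/\delta)\rceil$.*

Bounds of this order were known for bounded degrees [7,8] and for minimum degree at least five [4, Theorem 3.1]. We are not aware of an earlier one for all graphs. The proof of Theorem 1 does not depend on Theorem 2.

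## 2 Preliminaries

**Problem definition.** Let $G=(V,E)$ be a finite undirected graph with $m\ge1$ edges. We exclude isolated vertices, since a graph that has one has no edge cover. For $X\subseteq E$ and $v\in V$, let $X_v$ be the set of edges of $X$ incident to $v$. Then $X$ is an **edge cover** if every $X_v$ is nonempty. We write $\Omega$ for the set of edge covers, $\pi$ for the uniform distribution on $\Omega$, and $\oplus$ for symmetric difference.

**Markov chain Monte Carlo.** Let $P$ be a transition matrix on $\Omega$ with $\pi P=\pi$. The **total variation distance** between two distributions is $d_{tv}(\mu,\nu)=\max_{A\subseteq\Omega}|\mu(A)-\nu(A)|$. The **mixing time** $\tau(\delta)$ is the least $t$ such that $d_{tv}(P^t(x,\cdot),\pi)\le\delta$ for all $x\in\Omega$.

A **coupling** runs two copies $X^t,Y^t$ of the chain on one probability space. Start with $X^0=x$ and draw $Y^0$ from $\pi$. Then $Y^t$ has distribution $\pi$, and the events $X^t\in A$ and $Y^t\in A$ can differ only when $X^t\ne Y^t$. Hence
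$$d_{tv}(P^t(x,\cdot),\pi)\le\Pr[X^t\ne Y^t]. \tag{1}$$

## 3 Results

Sections 3.1–3.3 prove Theorem 1, and Section 3.4 proves Theorem 2.

### 3.1 The Markov Chain

Call an edge **forced** in a cover $X$ if it is the only edge of $X$ at one of its endpoints. The set of forced edges is
$$F(X)=\bigcup_{v\in V}F_v(X),\qquad\text{where}\quad F_v(X)=\begin{cases}X_v&\text{if }|X_v|=1,\\ \emptyset&\text{otherwise.}\end{cases}$$
The Glauber dynamics moves from $X$ to $X'$ as follows.

1. Pick $e\in E$ uniformly at random and toss a fair coin.
2. If the coin shows heads or $e\in F(X)$, set $X'=X\cup\{e\}$. Otherwise set $X'=X\setminus\{e\}$.

Each cover that differs from $X$ in one edge is reached with probability $1/(2m)$, and with the remaining probability the chain stays at $X$. These are exactly the transition probabilities of [1]. They are symmetric, so $\pi$ is stationary.

### 3.2 A Coupling for This Markov Chain

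We move two covers $X,Y$ using the same edge $e$ and the same coin. Put
$$S=X\oplus Y,\qquad S'=X'\oplus Y',\qquad B=F(X)\oplus F(Y).$$
The sets $S$ and $S'$ agree outside $e$, and step 2 shows that
$$e\in S'\iff\text{the coin shows tails and }e\in B. \tag{2}$$

**Lemma 1.** *For all $X,Y\in\Omega$ we have $|B|\le2|S|$.*

*Proof.* Let $B_v=F_v(X)\oplus F_v(Y)$, so that $B\subseteq\bigcup_v B_v$. At each vertex $v$ there are three cases.

- Neither $X_v$ nor $Y_v$ is a singleton. Then $B_v=\emptyset$.
- Exactly one of them is a singleton. Then $X_v\ne Y_v$, so $|B_v|=1\le|S_v|$.
- Both are singletons. Then $B_v=S_v$.

Thus $|B_v|\le|S_v|$ for every $v$, and $|B|\le\sum_v|S_v|=2|S|$. $\square$

### 3.3 Analyzing the Coupling

*Proof of Theorem 1.* Let $a=m-|S|$ and $a'=m-|S'|$ count the edges on which the covers agree before and after a step. By (2) and Lemma 1,
$$\mathbb E[a'-a]=\frac{|S|}{m}-\frac{|B|}{2m}\ge0 .$$
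If $e\in S$ and the coin shows heads, then $a'=a+1$. Since $m+a\le2m$, this gives
$$\mathbb E[(a'-a)^2]\ge\frac{m-a}{2m}\ge\frac{m^2-a^2}{4m^2}.$$
Substituting both bounds into $a'^2=a^2+2a(a'-a)+(a'-a)^2$, we get
$$\mathbb E[m^2-a'^2]\le\Bigl(1-\frac1{4m^2}\Bigr)(m^2-a^2).$$
The quantity $m^2-a^2=(m-a)(m+a)$ lies between $0$ and $m^2$, and it is at least $m$ when the covers differ. Iterating the contraction therefore yields
$$\Pr[X^t\ne Y^t]\le m\exp\bigl(-t/(4m^2)\bigr).$$
By (1), $\tau(\delta)\le\lceil4m^2\ln(m/\delta)\rceil$. If all degrees are at most $3$, then $m\le3n/2$, and the last claim follows. $\square$

### 3.4 Sharpening the Bound

To prove Theorem 2 we apply a concave function to each connected component of $S$ separately. The general idea of adjusting the Hamming distance to gain contraction appears in the work of Vigoda [14] and of Bordewich, Dyer, and Karpinski [3].

**Counting moves.** A **move** is one of the $2m$ equally likely choices of an edge and a side of the coin. Let $K$ be the edge set of a connected component of the graph formed by $S$. A move is **good for $K$** if it deletes an edge of $K$ from $S$. By (2), there are $2|K|-|B\cap K|$ such moves.

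Assign each $e\in B$ to one endpoint $v$ with $e\in B_v$. Since $|S_v|\ge|B_v|\ge1$, this vertex lies in some component $K$. If $e\notin S$, call the move $(e,\text{tails})$ **bad for $K$**. By (2), every move that changes $S$ is good or bad for exactly one component.

**Lemma 2.** *If a component $K$ has $k$ edges, $g$ good moves, and $b$ bad moves, then $g\ge\max\{k,2\}$ and $b\le1+g/2$.*

*Proof.* Let $r=|B\cap K|$, so that $g=2k-r\ge k$. Suppose $K=\{e\}$, say with $e\in Y\setminus X$. At both endpoints $v$ of $e$, the set $Y_v=X_v\cup\{e\}$ has at least two edges. Hence $e$ is forced in neither cover, and $g=2$.

For the second inequality, give weight $1$ to the edges of $S$ and weight $2$ to all other edges. By the three cases in the proof of Lemma 1, each $B_v$ either has at most one edge or consists of two edges of $S$. So each vertex is assigned weight at most $2$. The component $K$ has at most $k+1$ vertices, and they are assigned total weight $2b+r$. Therefore $2b\le2(k+1)-r=g+2$. $\square$

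**The potential.** Let $\varphi(0)=0$, $\varphi(1)=18$, and $\varphi(k)=16k+3$ for $k\ge2$. The increments of $\varphi$ are $18,17,16,16,\dots$, so $\varphi(i+j)\le\varphi(i)+\varphi(j)$. Also, $\varphi(k)\le\min\{18k,\,16k+3\}$ for all $k\ge 0$. Define $\Phi(S)=\sum_K\varphi(|K|)$, where the sum is over the components of $S$.

*Proof of Theorem 2.* Fix a component $K$, with $k,g,b$ as in Lemma 2.

A bad move attaches an edge to $K$ and may join $K$ to another component. By subadditivity, it raises $\Phi$ by at most $\varphi(k+1)-\varphi(k)$.

A good move lowers $\Phi$ by $18$ if $k=1$ and by $17$ if $k=2$. If $k\ge3$, it splits $K$ into at most two components with $k-1$ edges in total. It then lowers $\Phi$ by at least $(16k+3)-(16(k-1)+6)=13$.

Lemma 2 always gives $b\le g$. For $k\ge3$ it gives $b\le3g/4$, because either $g=3$ and the integer $b$ is at most $2$, or $g\ge4$ and $1+g/2\le3g/4$. In summary:

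| Size of $K$ | Rise per bad move | Drop per good move | Number of bad moves |
|---|---|---|---|
| $k=1$ | $\le17$ | $18$ | $\le g$ |
| $k=2$ | $\le16$ | $17$ | $\le g$ |
| $k\ge3$ | $\le16$ | $\ge13$ | $\le3g/4$ |

In each row, the changes in $\Phi$ over all good and bad moves for $K$ sum to at most $-g\le-k\le-\varphi(k)/18$. Summing over the components and dividing by $2m$, we obtain
$$\mathbb E[\Phi(S')]\le\Bigl(1-\frac1{36m}\Bigr)\Phi(S).$$
We have $0\le\Phi(S)\le18m$, and $\Phi(S)\ge18$ when the covers differ. Hence $\Pr[X^t\ne Y^t]\le m\exp(-t/(36m))$, and (1) completes the proof. $\square$
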